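\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{bm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Consistency of Adjoint Vectors in Launch Vehicle Guidance: A Short Proof from the Classical Maximum Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this note we give a short proof of a theorem of Bonalli, H\'eriss\'e and Tr\'elat on optimal guidance with a bounded angle of attack. The theorem states that an optimal trajectory satisfies the maximum principle with mixed control-state constraints, and that its adjoint vector, read in either of two Euler charts, satisfies the maximum principle with pure control constraints. The original proof relies on the general theory of mixed constraints. We need only the classical maximum principle, applied once. Indeed, the admissible body axes are the directions in which a ball of fixed radius is seen from the origin, and a point of that ball can serve as the control. The mixed-constraint multipliers are then explicit, and the global and local adjoint equations follow by substitution in one scalar function. The data are $C^1$ in the state and measurable and locally bounded in time, the target is a submanifold, and the final time is fixed or free. As usual, the pointwise free-time condition on the Hamiltonian presupposes that the data are continuous at the final time.
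\end{abstract}

\section{Introduction} \label{secIntro}

\subsection{Optimal Guidance with a Bounded Angle of Attack}

\IEEEPARstart{S}{teering} a launch vehicle through the atmosphere requires keeping its body axis close to its velocity. The axis is the control and the velocity is part of the state, so this requirement is a \textit{mixed control-state constraint}. The Pontryagin Maximum Principle (PMP) \cite{pontryagin} then contains additional time-dependent multipliers, which are an obstacle for shooting methods.

The customary remedy is to express the axis in a frame attached to the velocity (see, e.g., \cite{bonnard}). The constraint then bears on the control alone, but the Euler angles that define the frame have singularities. Bonalli, H\'eriss\'e and Tr\'elat \cite{BHT} therefore work with two charts and switch between them along the trajectory. Their main theorem \cite[Theorem 1]{BHT} justifies the switch: the two local adjoint vectors can be chosen as the coordinate expressions of a single adjoint vector of the mixed-constraint problem.

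\subsection{The Role of the Theory of Mixed Constraints}

The proof in \cite{BHT}, which is the only one known to us, has four stages. A rank condition on the constraints is checked. The PMP for mixed constraints is invoked. Its multipliers are eliminated from the adjoint equation by differentiating the constraints. Finally, the resulting equation is carried to the charts by computations of symplectic geometry, for which the reader is referred to \cite{agrachev}.

The deep stage is the second. General maximum principles for mixed constraints, with measurable controls and bounded multipliers, need substantially more than the classical PMP. Proofs go through sliding mode variations and functional analysis (see \cite{dmitruk93,dmitruk09} and the discussion in \cite[Section 1]{DO}), through degenerate changes of time \cite{dmitruk23}, or through nonsmooth analysis of differential inclusions \cite{clarkePinho}.

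\subsection{Statement of Contributions}

We prove the whole of \cite[Theorem 1]{BHT}, including the existence of the mixed-constraint multipliers, without this theory. We work under the mild regularity of Assumption \ref{assReg} and with the usual continuity convention for the free-time condition (Remark \ref{remTime}). The only result quoted is the classical PMP for a fixed compact control set. It says nothing about mixed constraints or changes of chart, and the theorem already asserts its conclusion for any trajectory that stays in one chart. Two observations do the work. \\

\noindent 1) \textit{A global control ranging over a fixed ball:} The admissible axes are exactly the directions of the vectors $\bm v/\|\bm v\|+\bm y$ with $\|\bm y\|\le\sin\alpha_{\max}$, where $\bm v$ is the velocity and $\alpha_{\max}$ is the maximal angle of attack. With $\bm y$ as the control, the mixed constraint disappears on the whole state space. Its multiplier turns out to be the Lagrange multiplier of the ball. \\

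\noindent 2) \textit{One critical point for all adjoint equations:} At almost every time, the classical PMP provides a critical point of a scalar function, and critical points survive smooth substitutions. One substitution gives the mixed-constraint conditions, and a second gives the adjoint equation in a chart. No rank condition or symplectic geometry is needed, and the derivatives of the changes of control are never computed. \\

Both devices have precedents. Removing the state dependence of a control set by a change of control is an old idea: see the implicit function arguments of Hestenes \cite{hestenes}, the Lipschitz parametrization of convex-valued maps by a ball \cite[Chapter 9]{aubin}, and the related use of feedbacks by Artstein \cite{artstein}. The scalar function is, up to the constraint term, Krotov's function for a linear test function \cite{krotov}. Invariance of extremals under changes of coordinates is classical \cite{agrachev}, and the fact that the constraint does not depend on the state in a velocity frame is also the key to the argument of \cite{BHT}. What we add is a smooth, global and explicit parametrization under which the constraint function becomes exactly that of the ball, together with the short proof that results.

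\subsection{Structure of the Paper}

Section \ref{secProblem} sets up the problem. Section \ref{secPMP} describes the global and local necessary conditions and states the theorem. Section \ref{secConcl} concludes. The complete proof is in the Appendix.

\section{Optimal Guidance Problem} \label{secProblem}

\subsection{Model Dynamics}

The model is that of \cite{BHT}. The state $\bm q=(\bm r,\bm v)$ collects position and velocity, and the control is the body axis $\bm u$, a point of the unit sphere $S^2\subseteq\mathbb R^3$. The motion obeys $\dot{\bm q}=\bm h(t,\bm q,\bm u):=(\bm v,\bm f(t,\bm q,\bm u))$, where
\begin{multline*}
\bm f(t,\bm q,\bm u)=\frac{f_T(t)}{m(t)}\bm u-g_E(\bm r)\frac{\bm r}{\|\bm r\|}\\
+\frac{S\rho(\bm r)}{2m(t)}\left(C_{L_\alpha}\,\bm v\times(\bm u\times\bm v)-\Big(C_{D_0}+C_{D_1}\frac{\|\bm u\times\bm v\|^2}{\|\bm v\|^2}\Big)\|\bm v\|\bm v\right).
\end{multline*}
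Here $f_T$ is the thrust, $m>0$ the mass, $g_E$ the modulus of gravity and $\rho$ the air density. The other coefficients are constants. The state ranges over an open set $N\subseteq\mathbb R^6$, specified in Section \ref{secLocal}, on which $\bm r\ne0$ and $\bm v\neq0$.

\subsection{Constraints and Cost}

Fix $0<\alpha_{\max}\le\pi/6$ and put $s=\sin\alpha_{\max}$. The constraint functions are
\[
c_1(\bm v,\bm u)=-\bm v\cdot\bm u\ ,\qquad c_2(\bm v,\bm u)=\frac{\|\bm u\times\bm v\|^2}{s^2\|\bm v\|^2}-1\ ,
\]
and the admissible axes form the spherical cap
\[
K(\bm v)=\{\bm u\in S^2:\ c_1(\bm v,\bm u)\le0,\ c_2(\bm v,\bm u)\le0\}\ .
\]
On this cap, $\bm u\cdot\bm v\ge\|\bm v\|\cos\alpha_{\max}>0$. Given $\bm q_0\in N$ and $M\subseteq N$, the General Optimal Guidance Problem (\textbf{GOGP}) is to minimize $g(T,\bm q(T))$ over measurable controls, subject to
\[
\dot{\bm q}=\bm h(t,\bm q,\bm u)\ ,\quad \bm u(t)\in K(\bm v(t))\ ,\quad \bm q(t)\in N\ ,\quad \bm q(0)=\bm q_0\ ,\quad \bm q(T)\in M\ .
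\]
The final time $T>0$ is fixed or free. We spell out the regularity, part of which is tacit in \cite{BHT}.

\begin{assumption} \label{assReg}
The functions $g$, $g_E$, $\rho$ are $C^1$ (the last two for $\bm r\neq0$), the functions $f_T$ and $1/m$ are measurable and locally bounded, and $M$ is a $C^1$ submanifold of $N$.
\end{assumption}

In particular, the thrust may be discontinuous. Conditions A) and B) of \cite[Assumption 1]{BHT} are not needed.

\section{Global and Local Formulations of the Maximum Principle} \label{secPMP}

From now on, $(\bar{\bm q},\bar{\bm u})$ is an optimal solution of (\textbf{GOGP}) on $[0,T]$, with $\bar{\bm q}=(\bar{\bm r},\bar{\bm v})$.

\subsection{Formulation with Mixed Control-State Constraints}

For $\bm p\in\mathbb R^6$ and $\bm\mu=(\mu_0,\mu_1,\mu_2)$, put
\[
H^0(t,\bm q,\bm p,\bm u)=\bm p\cdot\bm h(t,\bm q,\bm u)\ ,\qquad
H=H^0+\mu_0(\|\bm u\|^2-1)+\mu_1c_1+\mu_2c_2\ .
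\]
A \textit{global multiplier} consists of a number $p^0\le0$, an absolutely continuous $\bm p:[0,T]\to\mathbb R^6$ with $(\bm p,p^0)\ne0$, and $\bm\mu\in L^\infty([0,T],\mathbb R^3)$, satisfying the following conditions along $(\bar{\bm q},\bar{\bm u})$. They are conditions (5)--(10) of \cite{BHT}.
\begin{itemize}
\item \textbf{Adjoint Equations.} Almost everywhere,
\begin{equation} \label{adj}
\dot{\bar{\bm q}}=\partial_{\bm p}H\ ,\qquad \dot{\bm p}=-\partial_{\bm q}H\ .
\end{equation}
\item \textbf{Maximality Conditions.} Almost everywhere,
\begin{gather}
H^0(t,\bar{\bm q},\bm p,\bar{\bm u})=\max_{\bm u\in K(\bar{\bm v})}H^0(t,\bar{\bm q},\bm p,\bm u)\ , \label{max}\\
\partial_{\bm u}H=0\ . \label{stat}
\end{gather}
\item \textbf{Slackness Conditions.} Almost everywhere,
\begin{equation} \label{slack}
\mu_i\le0\ ,\qquad \mu_i\,c_i(\bar{\bm v},\bar{\bm u})=0\qquad(i=1,2)\ .
\end{equation}
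\item \textbf{Transversality Conditions.} One has
\begin{equation} \label{trans}
\bm p(T)-p^0\,\partial_{\bm q}g(T,\bar{\bm q}(T))\perp T_{\bar{\bm q}(T)}M
\end{equation}
and, when the final time is free,
\begin{equation} \label{time}
\max_{\bm u\in K(\bar{\bm v}(T))}H^0(T,\bar{\bm q}(T),\bm p(T),\bm u)=-p^0\,\partial_tg(T,\bar{\bm q}(T))\ .
\end{equation}
\end{itemize}

\begin{remark} \label{remTime}
Condition \eqref{time} involves the values of $f_T$ and $m$ at one instant, which can be altered without altering the problem. It is therefore understood, here and in the charts, for data that are continuous at $T$. No other condition needs this. Without continuity, the classical PMP places the right-hand side of \eqref{time} between the essential lower and upper limits, as $t\to T$, of the maximized Hamiltonian at $(t,\bar{\bm q}(T),\bm p(T))$ (see \cite{CLV} and \cite[Section 8.7]{vinter}). Our proof transfers this version as well, since all the maximized Hamiltonians that occur in it coincide.
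\end{remark}

\subsection{Formulation in Two Local Charts} \label{secLocal}

Let $U=\big[(0,\infty)\times(-\frac\pi2,\frac\pi2)\times(-\pi,\pi)\big]^2$. Its points are written $x=(r,L,\ell,v,\gamma,\chi)$ for the chart $a$ and $x=(r,L,\ell,v,\theta,\phi)$ for the chart $b$. Consider the orthogonal matrices
\begingroup
\small
\begin{align*}
R&=\begin{pmatrix}-\sin L\cos\ell&-\sin L\sin\ell&\cos L\\-\sin\ell&\cos\ell&0\\-\cos L\cos\ell&-\cos L\sin\ell&-\sin L\end{pmatrix},\\
R_a&=\begin{pmatrix}\cos\gamma\cos\chi&\cos\gamma\sin\chi&-\sin\gamma\\-\sin\gamma\cos\chi&-\sin\gamma\sin\chi&-\cos\gamma\\-\sin\chi&\cos\chi&0\end{pmatrix},\\
R_b&=\begin{pmatrix}\cos\theta\sin\phi&\sin\theta&\cos\theta\cos\phi\\-\sin\theta\sin\phi&\cos\theta&-\sin\theta\cos\phi\\-\cos\phi&0&\sin\phi\end{pmatrix}.
\end{align*}
\endgroup
For $j\in\{a,b\}$, put $Q_j(x)=R^\top R_j^\top$ and
\[
\psi_j(x)=\big(r\cos L\cos\ell,\ r\cos L\sin\ell,\ r\sin L,\ Q_j(x)(v,0,0)^\top\big)\ .
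\]
These are spherical coordinates for $\bm r$ and for $R\bm v$, so $\psi_j$ is a smooth diffeomorphism of $U$ onto an open set $U_j$. The charts of \cite{BHT} are $\varphi_j=\psi_j^{-1}$, and $N=U_a\cup U_b$.

The local control $\bm w$ is defined by $\bm u=Q_j(x)\bm w$. At $(\bm r,\bm v)=\psi_j(x)$, the orthogonal matrix $Q_j(x)$ has first column $\bm v/\|\bm v\|$. Hence $c_1=-vw_1$ and
\begin{equation} \label{frame}
c_2(\bm v,Q_j(x)\bm w)=\frac{w_2^2+w_3^2}{s^2}-1\ ,\qquad K(\bm v)=Q_j(x)W\ ,
\end{equation}
where $W=\{\bm w\in S^2: w_1\ge0,\ w_2^2+w_3^2\le s^2\}$. The local problem (\textbf{GOGP})$_j$ has control set $W$, cost $g(T,\psi_j(x(T)))$, target $\varphi_j(M\cap U_j)$ and dynamics $\dot x=h_j(t,x,\bm w)$, where
\begin{equation} \label{localDyn}
D\psi_j(x)\,h_j(t,x,\bm w)=\bm h\big(t,\psi_j(x),Q_j(x)\bm w\big)\ .
\end{equation}
The components of $h_a$ and $h_b$ are listed in \cite[(16), (20)]{BHT}; we shall not need them. The local Hamiltonian is $H_j(t,x,p,\bm w)=p\cdot h_j(t,x,\bm w)$.

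On $J_j=\{t\in[0,T]:\bar{\bm q}(t)\in U_j\}$, the pair $\bar x=\varphi_j(\bar{\bm q})$, $\bar{\bm w}=Q_j(\bar x)^\top\bar{\bm u}$ solves the local dynamics. A \textit{local multiplier} for (\textbf{GOGP})$_j$ consists of $p_j^0\le0$ and a map $p_j:J_j\to\mathbb R^6$, absolutely continuous on compact subintervals, such that $(p_j(t),p_j^0)$ never vanishes and, almost everywhere in $J_j$,
\begin{equation} \label{localPMP}
\dot p_j=-\partial_xH_j(t,\bar x,p_j,\bar{\bm w})\ ,\qquad H_j(t,\bar x,p_j,\bar{\bm w})=\max_{\bm w\in W}H_j(t,\bar x,p_j,\bm w)\ .
\end{equation}
If $T\in J_j$, we also require \eqref{trans} and, for free final time, \eqref{time}, written with the cost, target, Hamiltonian and control set of (\textbf{GOGP})$_j$.

\subsection{Consistency of the Formulations}

\begin{theorem}[Bonalli, H\'eriss\'e and Tr\'elat] \label{mainTheo}
\textit{Under Assumption \ref{assReg}, and with \eqref{time} understood as in Remark \ref{remTime}, every optimal solution $(\bar{\bm q},\bar{\bm u})$ of (\textbf{GOGP}) has a global multiplier $(\bm p,p^0,\bm\mu)$ and local multipliers $(p_a,p_a^0)$, $(p_b,p_b^0)$ such that $p_a^0=p_b^0=p^0$ and}
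\begin{equation} \label{pull}
\bm p(t)=\varphi_j^*\,p_j(t):=D\varphi_j(\bar{\bm q}(t))^\top p_j(t)\qquad\textit{whenever }\bar{\bm q}(t)\in U_j\ ,\quad j\in\{a,b\}\ .
\end{equation}
\end{theorem}

\medskip

The proof, given in the Appendix, runs as follows. We apply the classical PMP with a control in the ball of radius $s$, and take for $\mu_2$ the Lagrange multiplier of that ball. A substitution shows that, for almost every $t$, the function
\begin{equation} \label{defE}
E_t(\bm q,\bm u)=\dot{\bm p}(t)\cdot\bm q+H^0(t,\bm q,\bm p(t),\bm u)+\mu_2(t)\,c_2(\bm v,\bm u)\ ,
\end{equation}
restricted to $N\times S^2$, is critical at $(\bar{\bm q}(t),\bar{\bm u}(t))$. In the variables $(\bm q,\bm u)$, this gives \eqref{adj} and \eqref{stat}. In the variables $(x,\bm w)$, it gives the adjoint equation in \eqref{localPMP}.

\section{Conclusions and Perspectives} \label{secConcl}

The consistency theorem of \cite{BHT} follows from the classical PMP and the chain rule. The gain comes from using three control parameters for a two-dimensional cap. No velocity frame is continuous over all directions of flight, whereas the redundant parametrization is smooth for every $\bm v\ne0$.

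The proof never uses the entries of $R$, $R_a$, $R_b$, and it uses the bound on $\alpha_{\max}$ only through $0<\alpha_{\max}<\pi/2$. It therefore applies to this whole range of angles, to any open set $N$ on which $\bm r\neq0$ and $\bm v\ne0$, and to any smooth chart equipped with a smooth orthonormal frame whose first vector is $\bm v/\|\bm v\|$. This includes the extended charts of \cite[Remark 1]{BHT}. The argument does exploit the shape of the constraint, and it is not a proof of the PMP for general mixed constraints. It would be useful to know which other flight constraints have an equally explicit parametrization.

\appendix

\subsection{The Classical Maximum Principle}

We use the PMP \cite{pontryagin} in the following standard form (for measurable time dependence, see \cite[Theorem 6.2.1 and Section 8.7]{vinter}).

Let $N$ be open, $M\subseteq N$ a $C^1$ submanifold, $g$ a $C^1$ function and $B\subseteq\mathbb R^k$ a fixed compact set. Let $\bm F(t,\bm q,\bm y)$ and $\partial_{\bm q}\bm F$ be measurable in $t$, continuous in $(\bm q,\bm y)\in N\times B$ and bounded on compact sets. Suppose that $(\bar{\bm q},\bar{\bm y})$, defined on $[0,T]$, minimizes $g(T,\bm q(T))$ subject to
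\begin{equation} \label{pure}
\dot{\bm q}=\bm F(t,\bm q,\bm y)\ ,\quad\bm y(t)\in B\ ,\quad\bm q(t)\in N\ ,\quad\bm q(0)=\bm q_0\ ,\quad\bm q(T)\in M\ .
\end{equation}
Then there are $p^0\le0$ and an absolutely continuous $\bm p$, with $(\bm p,p^0)\ne0$, such that \eqref{trans} holds and, almost everywhere,
\begin{equation} \label{classical}
\dot{\bm p}=-\partial_{\bm q}\bm F(t,\bar{\bm q},\bar{\bm y})^\top\bm p\ ,\qquad
\bm p\cdot\bm F(t,\bar{\bm q},\bar{\bm y})=\max_{\bm y\in B}\ \bm p\cdot\bm F(t,\bar{\bm q},\bm y)\ .
\end{equation}
If the final time is free and $\bm F$ is continuous at the points of $\{T\}\times N\times B$, then in addition the maximum in \eqref{classical} equals $-p^0\partial_tg(T,\bar{\bm q}(T))$ at $t=T$.

\subsection{Parametrization of the Admissible Axes by a Ball}

Let $B=\{\bm y\in\mathbb R^3:\|\bm y\|\le s\}$. For $\bm v\ne0$, write $\bm e=\bm v/\|\bm v\|$ and define the smooth maps
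\[
\Pi(\bm v,\bm y)=\frac{\bm e+\bm y}{\|\bm e+\bm y\|}\quad(\|\bm y\|<1)\ ,\qquad Y(\bm v,\bm u)=(\bm u\cdot\bm e)\,\bm u-\bm e\quad(\bm u\in S^2)\ .
\]
Thus $Y(\bm v,\bm u)$ joins $\bm e$ to the nearest point of the line $\mathbb R\bm u$.

\begin{lemma} \label{lemBall}
If $\bm u\in S^2$ and $\bm u\cdot\bm v>0$, then $\|Y(\bm v,\bm u)\|<1$ and
\begin{equation} \label{ident}
\Pi\big(\bm v,Y(\bm v,\bm u)\big)=\bm u\ ,\qquad \frac{\|Y(\bm v,\bm u)\|^2}{s^2}-1=c_2(\bm v,\bm u)\ .
\end{equation}
Moreover, $\Pi(\bm v,B)=K(\bm v)$.
\end{lemma}

\textit{Proof:} The vector $\bm e+Y=(\bm u\cdot\bm e)\bm u$ is a positive multiple of $\bm u$, and $\|Y\|^2=1-(\bm u\cdot\bm e)^2=\|\bm u\times\bm e\|^2$. This proves the first assertion, and hence $K(\bm v)\subseteq\Pi(\bm v,B)$. Conversely, let $\bm y\in B$ and $\bm u=\Pi(\bm v,\bm y)$. From $(\bm e+\bm y)\cdot\bm e\ge1-s>0$ we get $c_1<0$. From $\bm u\times(\bm e+\bm y)=0$ we get $\|\bm u\times\bm e\|=\|\bm u\times\bm y\|\le s$, that is, $c_2\le0$. $_{\Box}$

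\subsection{Proof of the Consistency Theorem}

\subsubsection{The Adjoint Vector}

Put $\bm F(t,\bm q,\bm y)=\bm h(t,\bm q,\Pi(\bm v,\bm y))$ and $\bar{\bm y}=Y(\bar{\bm v},\bar{\bm u})$. By Lemma \ref{lemBall}, the pair $(\bar{\bm q},\bar{\bm y})$ satisfies \eqref{pure}, and every solution of \eqref{pure} is admissible for (\textbf{GOGP}), with control $\Pi(\bm v,\bm y)$ and the same cost. So $(\bar{\bm q},\bar{\bm y})$ is optimal for \eqref{pure}. By Assumption \ref{assReg} the classical PMP applies, and it provides $(\bm p,p^0)$. Since $\Pi(\bm v,B)=K(\bm v)$, its maximality and transversality conditions are exactly \eqref{max}, \eqref{trans} and \eqref{time}. The equation for $\bm p$ in \eqref{classical} is linear and homogeneous, so $(\bm p(t),p^0)\neq0$ for every $t$. \\

\subsubsection{The Global Multiplier}

Fix a time $t$ at which the dynamics, the constraints and \eqref{classical} hold. Let $\bm\xi$ be the gradient of $\bm y\mapsto\bm p\cdot\bm F(t,\bar{\bm q},\bm y)$ at $\bar{\bm y}$. As $\bar{\bm y}$ is a maximum point on the ball $B$, either $\bm\xi=0$, or $\|\bar{\bm y}\|=s$ and $\bm\xi$ is a positive multiple of $\bar{\bm y}$. In both cases, $\mu_2:=-\frac12\,\bm\xi\cdot\bar{\bm y}$ satisfies
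\[
\mu_2\le0\ ,\qquad\mu_2\Big(\frac{\|\bar{\bm y}\|^2}{s^2}-1\Big)=0\ ,\qquad\bm\xi+\frac{2\mu_2}{s^2}\,\bar{\bm y}=0\ .
\]
With $\mu_1:=0$, the first two relations give \eqref{slack}, by \eqref{ident}. The third relation and the equation for $\bm p$ in \eqref{classical} say that
\[
(\bm q,\bm y)\longmapsto\dot{\bm p}(t)\cdot\bm q+\bm p(t)\cdot\bm F(t,\bm q,\bm y)+\mu_2(t)\Big(\frac{\|\bm y\|^2}{s^2}-1\Big)
\]
has zero differential at $(\bar{\bm q},\bar{\bm y})$. Substitute $\bm y=Y(\bm v,\bm u)$, for $(\bm q,\bm u)$ in the neighborhood $\{\bm u\cdot\bm v>0\}$ of $(\bar{\bm q},\bar{\bm u})$ in $N\times S^2$. By \eqref{ident}, the result is the function $E_t$ of \eqref{defE}. Therefore
\begin{equation} \label{crit}
(\bar{\bm q}(t),\bar{\bm u}(t))\ \textnormal{ is a critical point of }\ E_t|_{N\times S^2}\ .
\end{equation}
In other words, $\partial_{\bm q}E_t=0$ and $\partial_{\bm u}E_t$ is parallel to $\bar{\bm u}$. The first fact is the equation for $\bm p$ in \eqref{adj}; the equation for $\bar{\bm q}$ is just the dynamics. The second fact is \eqref{stat}, with $\mu_0:=-\frac12\,\bar{\bm u}\cdot\partial_{\bm u}E_t$. Finally, $(\bar{\bm q},\bar{\bm u},\bar{\bm y},\bm p)$ is measurable and stays in a compact subset of $N\times S^2\times B\times\mathbb R^6$, so the formulas for $\mu_2$ and $\mu_0$ define bounded measurable functions of $t$. Thus $(\bm p,p^0,\bm\mu)$ is a global multiplier. \\

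\subsubsection{The Local Multipliers}

Fix $j\in\{a,b\}$ and write $\psi=\psi_j$, $Q=Q_j$, $\partial_i=\partial/\partial x_i$. On $J_j$, define
\[
p_j^0=p^0\ ,\qquad p_j=D\psi(\bar x)^\top\bm p=\big(\bm p\cdot\partial_i\psi(\bar x)\big)_{1\le i\le6}\ .
\]
Then \eqref{pull} holds, $p_j$ is absolutely continuous on compact subintervals, and $(p_j(t),p^0_j)$ never vanishes. By \eqref{localDyn},
\[
H_j(t,\bar x,p_j,\bm w)=H^0(t,\bar{\bm q},\bm p,Q(\bar x)\bm w)\ .
\]
Since $Q(\bar x)W=K(\bar{\bm v})$, the maximality condition in \eqref{localPMP} is \eqref{max} and, if $T\in J_j$, the local form of \eqref{time} is \eqref{time} itself. The local form of \eqref{trans} also holds, because at time $T$ we have $p_j-p^0\partial_x\big(g(T,\psi(x))\big)=D\psi^\top(\bm p-p^0\partial_{\bm q}g)$, and $D\psi$ maps the tangent space of $\varphi_j(M\cap U_j)$ onto that of $M$.

It remains to prove the adjoint equation. Fix $t\in J_j$ as in the previous step. The map $x\mapsto(\psi(x),Q(x)\bar{\bm w}(t))$ takes values in $N\times S^2$ and sends $\bar x(t)$ to $(\bar{\bm q}(t),\bar{\bm u}(t))$. By \eqref{frame}, $c_2$ is constant along it. Substituting this map in \eqref{crit} and using \eqref{localDyn}, we find that
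\[
x\longmapsto\dot{\bm p}(t)\cdot\psi(x)+\bm p(t)\cdot D\psi(x)\,h_j(t,x,\bar{\bm w}(t))
\]
is critical at $\bar x(t)$. At that point $h_j=\dot{\bar x}$. Since $\partial_iD\psi=D\partial_i\psi$, the vanishing of the $i$-th partial derivative reads
\[
0=\dot{\bm p}\cdot\partial_i\psi+\bm p\cdot(D\partial_i\psi)\,\dot{\bar x}+\bm p\cdot D\psi\,\partial_ih_j
=\frac{d}{dt}\big(\bm p\cdot\partial_i\psi(\bar x)\big)+\partial_iH_j(t,\bar x,p_j,\bar{\bm w})\ .
\]
This is the $i$-th component of the adjoint equation in \eqref{localPMP}, which completes the proof of Theorem \ref{mainTheo}. $_{\Box}$

\end{document}
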